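\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rk}{\operatorname{rk}}

\title{How Many Periods Does It Take to Learn a Discount Factor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent ranks plans over $T$ periods by their discounted utility $\sum_t\delta^tu(x_t)$. When $u$ is linear, two periods and a binary search suffice to learn $\delta$. We determine, up to logarithmic factors, how many periods are needed when $u$ is unknown. To learn every $\delta\in[1/2,1-\eta]$ to accuracy $\varepsilon$ by membership queries, a horizon of
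$$\widetilde\Theta\Big(\log\frac1\varepsilon+\log^2\frac1{\varepsilon+\eta}\Big)$$
is necessary and sufficient. The standard utility-free construction needs a horizon polynomial in $1/\eta$. For $\eta>0$ our analyst asks $O(\log(1/\varepsilon)+\log^2(1/\eta))$ questions, and can go on to learn $u$. Present bias is exponentially harder: for quasi-hyperbolic discounting the optimal horizon is $\widetilde\Theta(\log(1/\varepsilon)+\eta^{-1/2})$. As a consequence of the first result, the largest gap in $[1/2,1]$ between the zeros of polynomials of degree less than $T$ with coefficients in $\{-1,0,1\}$ has length $\exp(-T^{1/2+o(1)})$.
\end{abstract}

\section{Introduction}

We study how long plans must be before choices between them reveal how an agent discounts the future. Chase and Prasad \cite{CP} brought learning theory to intertemporal choice, and argued that membership queries are the right model of an experiment designed to measure time preference. In their model the experiment is simple. The analyst fixes a payment at one date, varies a payment at another, and finds the point of indifference by binary search. This gives the discount factor to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ questions and two periods.

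That argument uses the assumption that the agent values payoffs linearly. In the discounted utility model of economics, payoffs pass through a utility function which the analyst does not know. A point of indifference then mixes impatience with curvature, and ignoring the curvature substantially biases measured discount rates \cite{AHLR}. The known remedy is to use only two payoff levels and to vary the dates on which they are paid \cite{MOS,ABGHW}. The utility function then cancels, and all precision has to come from the calendar. So the number of periods, which we call the \emph{horizon}, becomes the resource that decides what can be learned. Our goal is to find how much of it is needed.

\subsubsection*{Summary of results and techniques}

Suppose that $\delta\le1-\eta$. The usual way to encode a number by a set of dates is its greedy expansion in powers of $\delta$. This obtains small quantities by waiting for $\delta^t$ to decay, which takes at least $1/\eta$ periods. We show that about $\log(1/\varepsilon)+\log^2(1/\eta)$ periods suffice, and that for $\eta\ge\varepsilon$ no analyst can do substantially better, whatever payoffs she uses. Thus each additional bit of accuracy costs only polylogarithmically many periods, even for an extremely patient agent. With no bound on patience, about $\log^2(1/\varepsilon)$ periods are necessary and sufficient. We also find the optimal horizon for quasi-hyperbolic discounting, where the cost of patience rises to $\eta^{-1/2}$.

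The upper bounds have two ingredients. The first is an anti-concentration theorem: the values that two patient agents give to a random plan are spread out in the plane at scales as small as $\exp(-T/\log^{O(1)}T)$. It holds for every pair of sufficiently patient agents, with no exceptional set. We bound the relevant probability by a Gaussian sum over a lattice of polynomials. The reverse Minkowski theorem reduces this sum to one extremal sublattice. Since delaying a plan can only shrink its value, that sublattice consists of the multiples of a single polynomial. Dobrowolski's theorem forces the polynomial to be essentially cyclotomic, and its zero at $1$ accounts for the term $\log^2(1/\eta)$.

The second ingredient is a general criterion for learning by comparisons. If every two hypotheses satisfy such an anti-concentration bound, then some comparison splits the hypotheses into two parts of comparable size.

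\subsubsection*{Related work}

Basu and Echenique \cite{BE} study the learnability of models of choice under uncertainty, and Chase and Prasad \cite{CP} that of discounting with linear utility. Chambers, Echenique and Lambert \cite{CEL} give general conditions under which preferences are recovered from a growing amount of data. The closest work in economics is that of Montiel Olea and Strzalecki \cite{MOS}, who measure quasi-hyperbolic discounting with two-payoff plans by expanding numbers in powers of $\delta\ge1/2$. Attema et al.\ \cite{ABGHW} give a related method with flows of payoffs. Truncating the greedy expansion gives a horizon of $O(\eta^{-1}\log(1/\varepsilon\eta))$, and we know of no better bound in earlier work. We use that expansion for impatient agents.

Comparisons of two-payoff plans are polynomials with coefficients in $\{-1,0,1\}$. Borwein, Erd\'elyi and K\'os \cite{BEK} bound the number of their real zeros, and Jacob and Nazarov \cite{JN} show that the bound is attained. Borwein and Pinner \cite{BP} study how closely the zeros approach a fixed algebraic number, such as $1$ or a Pisot number. Our lower bounds use the same kind of argument as theirs. Our upper bounds have to hold near every real point at once.

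Konyagin \cite{K} used Dobrowolski's theorem to bound exponential sums along geometric progressions modulo a prime, and Breuillard and Varj\'u \cite{BV} developed the method for random polynomials. Their equidistribution bounds require a degree quadratic in the number of bits of precision. Our nearly linear bound comes from the theorem of Regev and Stephens-Davidowitz \cite{RS}, together with the exchange argument behind the canonical filtration of a lattice \cite{G}. The learning algorithm follows the halving principle \cite{A}, and the proof of our splitting criterion borrows the idea of counting error patterns from binary search with lies \cite{RMKWS}.

\section{Model and Preliminaries}

Logarithms are natural, and implied constants are absolute unless indicated. Throughout, $0<\varepsilon\le1/20$ and $0\le\eta\le1/4$.

\subsection{Discounted utility and membership queries}

A \emph{plan} is a vector $x=(x_0,\ldots,x_{T-1})\in[0,1]^T$. An agent has a discount factor $\delta\in(0,1)$ and a continuous, strictly increasing utility $u$ with $u(0)=0$ and $u(1)=1$. A \emph{query} is a pair of plans $(x,y)$, and the agent reports whether
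$$\sum_{t<T}\delta^tu(x_t)\ge\sum_{t<T}\delta^tu(y_t).$$
A \emph{quasi-hyperbolic} agent uses the weights $1,\beta\delta,\beta\delta^2,\ldots$ instead. An \emph{analyst with horizon $T$} is a finite decision tree of queries with an estimate at each leaf. So she is deterministic and adaptive, and her number of queries is bounded in advance.

\begin{definition}
$H(\varepsilon,\eta)$ is the least horizon of an analyst whose estimate is within $\varepsilon$ of $\delta$ for every $u$ and every discount factor $\delta\in[1/2,1-\eta]$.
\end{definition}

Let $\cF_T$ be the set of polynomials of degree less than $T$ with coefficients in $\{-1,0,1\}$. For $P\in\cF_T$, the question ``is $P(\delta)\ge0$?'' is a query with payoffs $0$ and $1$. If $P,Q\in\cF_T$ have disjoint supports, then ``is $P(\delta)+u(c)Q(\delta)\ge0$?'' is a query with payoffs $0$, $c$ and $1$. For learning the weights, payoffs other than $0$ and $1$ do not help in the worst case.

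\begin{lem}\label{two}
Let $w,w'\in\RR^T$ satisfy $\sgn(w\cdot a)=\sgn(w'\cdot a)$ for all $a\in\{-1,0,1\}^T$, where $\sgn0=0$. For every analyst with horizon $T$ there is a concave utility $u$ such that the agents with utility $u$ and weights $w$ and $w'$ give her the same answers.
\end{lem}

\begin{proof}
Let $0=c_0<\cdots<c_m=1$ include all payoffs in the tree. Let $u$ be piecewise linear, with $u(c_i)-u(c_{i-1})$ proportional to $\lambda^i$. For small $\lambda>0$ it is concave. The difference between the values of $x$ and $y$ is a positive multiple of $\sum_i\lambda^i\,w\cdot a^i$, where $a^i_t=\mathbf 1[x_t\ge c_i]-\mathbf 1[y_t\ge c_i]$. If $\lambda$ is small enough, then for every query in the tree this sum has the sign of its first nonzero term, or is zero if there is none. The same holds for $w'$.
\end{proof}

In particular, discount factors in an interval that contains no zero of a nonzero element of $\cF_T$ cannot be told apart. The interval $(0,1/2]$ has this property for every $T$, which is why we assume $\delta\ge1/2$.

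\begin{lem}[Greedy expansion]\label{greedy}
If $g\in[1/2,1)$ and $0\le v\le g/(1-g)$, there is $G(z)=\sum_{t=1}^{T-1}b_tz^t$ with $b_t\in\{0,1\}$ and $0\le v-G(g)\le g^T/(1-g)$. If $v=1$ and $T\ge2$, we may take $b_1=1$.
\end{lem}

\begin{proof}
For $t=1,2,\ldots$, subtract $g^t$ from the remainder whenever the result is nonnegative. Since $g^t\le g^{t+1}/(1-g)$, induction shows that the remainder after step $t$ is at most $g^{t+1}/(1-g)$.
\end{proof}

\subsection{Polynomials and lattices}

For a real polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients. Its Mahler measure $M(P)$ is the geometric mean of its absolute value on the unit circle. It is multiplicative, at most $|P|$, and at least $1$ if $P$ is monic. The determinant of a lattice is its covolume in its own span, with $\det\{0\}=1$. We write $\rho(\Lambda)=\sum_{v\in\Lambda}e^{-\pi|v|^2}$, and $\|\theta\|$ for the distance from $\theta\in\RR$ to $\ZZ$. We use four published results.

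\begin{thm}[\cite{BEK}; see also the appendix of \cite{JN}]\label{bek}
A nonzero $P\in\cF_T$ has $O(\sqrt T)$ zeros in $(0,1]$, counted with multiplicity.
\end{thm}

\begin{thm}[Dobrowolski \cite{D}, with Kronecker's theorem]\label{dob}
There is $c_0>0$ with the following property. If a nonzero $F\in\ZZ[z]$ has degree at most $D$, where $D\ge3$, and $\log M(F)<c_0/\log^3D$, then $\pm F$ is a product of a power of $z$ and cyclotomic polynomials.
\end{thm}

\begin{thm}[Reverse Minkowski theorem \cite{RS}]\label{rm}
There is $A_0$ such that, if $\Lambda$ has rank at most $n$ and all its sublattices have determinant at least $1$, then $\rho(A_0\log(2n)\Lambda)\le3/2$.
\end{thm}

\begin{thm}[B\"ottcher and Silbermann; see formula (2) of \cite{BW}]\label{fh}
Let $D_i$ be the Gram determinant of the polynomials $z^a(z-1)^j$, $0\le a<i$. Then $D_{i+1}/D_i=i!\,(i+2j)!/(i+j)!^2$.
\end{thm}

The last ratio equals $\prod_{a=1}^j(1+\frac j{i+a})$, and it is the least value of $|P|^2$ over monic real multiples of $(z-1)^j$ of degree $i+j$. Hence every monic real multiple $P$ of $(z-1)^j$ of degree at most $m$, where $m\ge1$, satisfies
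\begin{equation}\label{monic}
|P|\ge(1+j/m)^{j/2}\ge e^{j^2/4m}.
\end{equation}

\section{Main Results}

\subsection*{A patient agent}

\begin{thm}\label{upper}
\begin{enumerate}
\item[(a)] Let $\eta>0$ and $\sigma=\log(1/\varepsilon)+\log^2(1/\eta)$. There is an analyst with horizon $O(\sigma\log^5\sigma)$ who learns every $\delta\in[1/2,1-\eta]$ to accuracy $\varepsilon$, for every $u$, with $O(\sigma)$ queries. With $O(m\log(1/\varepsilon))$ further queries she learns $u$ to accuracy $\varepsilon$ at any $m$ given payoffs.
\item[(b)] Let $\sigma=(\log(1/\varepsilon)\log\log(1/\varepsilon))^2$. There is an analyst with horizon $O(\sigma\log^5\sigma)$ who learns every $\delta\in[1/2,1)$ to accuracy $\varepsilon$, for every $u$, with $O(\sigma)$ queries.
\end{enumerate}
\end{thm}

Once $\log(1/\varepsilon)\ge\log^2(1/\eta)$, part (a) finds $\delta$ with $O(\log(1/\varepsilon))$ queries. This is optimal, and matches the bound of \cite[Proposition 3.6]{CP} for linear utility. The horizon is nearly optimal in all regimes.

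\begin{thm}\label{lower}
With $\ell=\log\frac1{\varepsilon+\eta}$, we have $H(\varepsilon,\eta)=\Omega\big(\log(1/\varepsilon)+\ell^2/\log^2(2\ell)\big)$.
\end{thm}

Using part (a) when $\eta\ge\varepsilon$ and part (b) otherwise, we obtain
$$H(\varepsilon,\eta)=\widetilde\Theta\Big(\log\frac1\varepsilon+\log^2\frac1{\varepsilon+\eta}\Big),$$
where $\widetilde\Theta(\sigma)$ hides powers of $\log\sigma$. Lemma \ref{two} turns this into a statement about zeros. Call an interval a \emph{gap} if it contains no zero of a nonzero element of $\cF_T$.

\begin{cor}\label{gaps}
There are $c,C>0$ such that for all large $T$:
\begin{enumerate}
\item[(a)] every gap in $[1/2,\,1-\exp(-c\sqrt T/\log^{5/2}T)]$ has length at most $\exp(-cT/\log^5T)$;
\item[(b)] the longest gap in $[1/2,1]$ has length between $\exp(-C\sqrt T\log T)$ and $\exp(-c\sqrt T/\log^{5/2}T)$.
\end{enumerate}
\end{cor}

So there is a threshold in patience. With $T$ periods, agents with $1-\delta\ge\exp(-T^{1/2-o(1)})$ can be measured to accuracy $\exp(-T^{1-o(1)})$. Agents with $1-\delta\le\exp(-T^{1/2+o(1)})$ all rank two-payoff plans in the same way.

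\subsection*{A present-biased agent}

The parameter $\beta$ matters only in comparisons that involve the first period, and this makes it much harder to measure.

\begin{thm}\label{beta}
Let $\eta>0$ and $\sigma=\log(1/\varepsilon)+\eta^{-1/2}$. The least horizon with which an analyst can learn $\beta\in[1/2,1]$ and $\delta\in[2/3,1-\eta]$ to accuracy $\varepsilon$, for every $u$, is $\Omega(\sigma)$ and $O(\sigma\log^5\sigma)$. The upper bound is attained with $O(\log(1/\varepsilon)+\log^2(1/\eta))$ queries.
\end{thm}

These results concern information. We have not optimized the constants, which are large, and we do not claim that the queries can be computed efficiently. Section 4 proves the anti-concentration theorem, Section 5 the results on exponential discounting, and Section 6 the result on present bias.

\section{The Value of a Random Plan}

We fix absolute constants $A_1$, $A_2$ and $\sigma_0$, in this order, each sufficiently large. For $\sigma\ge\sigma_0$ put
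$$n=n_\sigma=\lceil A_1\sigma\log^3\sigma\rceil,\qquad k=k_\sigma=\lceil A_2\log^2\sigma\rceil,\qquad T_\sigma=kn,\qquad s=e^{-\sigma}.$$
We may assume that $T_\sigma\le e^{\sigma/20}$. Let $X(z)=\sum_{t<T_\sigma}b_tz^t$, where the $b_t$ are independent and uniform in $\{0,1\}$.

\begin{thm}\label{anti}
Let $p\in\{1,2\}$, let $\ell>0$, and let $\delta_1<\cdots<\delta_p$ lie in $[1-1/k,\,1-e^{-\ell}]$. Put $\Delta=1$ if $p=1$ and $\Delta=\delta_2-\delta_1$ if $p=2$. Then
\begin{equation}\label{integral}
\int_{\RR^p}e^{-\pi s^2|\xi|^2}\prod_{t<T_\sigma}\Big|\cos\Big(\pi\sum_i\xi_i\delta_i^t\Big)\Big|\,d\xi\le\frac{3e^{\ell^2}}{2\Delta},
\end{equation}
and $(X(\delta_i))_{i\le p}$ lies in any given cube of side $s$ with probability at most $8e^{\ell^2}s^p/\Delta$.
\end{thm}

The proof needs two lemmas. The first is a standard consequence of Theorem \ref{rm}, and we derive it in the appendix.

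\begin{lem}\label{gauss}
Let $\tau=\frac32A_0\log(2n)$. Every lattice $\Lambda$ of rank $N\le n$ satisfies
$$\rho(\Lambda)\le\frac32\max_V\frac{\tau^{N-\rk V}}{\det V},$$
where $V$ ranges over the sublattices of $\Lambda$.
\end{lem}

The second identifies the extremal sublattice in our situation. Let $\cZ_N$ be the lattice of integer polynomials of degree less than $N$. Given $\gamma_1<\cdots<\gamma_p$ in $[1/4,1)$ and $w_1,\ldots,w_p\in[1/s,\sqrt k/s]$, define the quadratic form
$$q(P)=|P|^2+\sum_{i\le p}w_i^2P(\gamma_i)^2.$$
Write $\det_q$ for determinants with respect to $q$, and $\det_0$ for those with respect to $|\cdot|^2$. For a sublattice $V\subseteq\cZ_N$ we have $\det_qV\ge\det_0V\ge1$. Set
$$\Psi_N(V)=64^{N-\rk V}\det\nolimits_qV.$$
Put $\Gamma=1$ if $p=1$ and $\Gamma=\gamma_2-\gamma_1$ if $p=2$.

\begin{lem}\label{structure}
There are integers $N\in[n/2,n]$ and $0\le d\le\sigma$, and a nonzero $F\in\ZZ[z]$ of degree at most $d$, such that $V=F\cdot\cZ_{N-d}$ minimizes $\Psi_N$. Moreover, if $j$ is the multiplicity of $1$ as a zero of $F$, then
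\begin{align}
|F(\gamma_i)|&\ge8^{-d}(1-\gamma_i)^j|F|\qquad(i\le p),\label{Fvalue}\\
\Psi_N(V)&\ge8^{(2-p)d}\Big(\frac N{d+1}\Big)^{j^2/4}\,\Gamma\prod_{i\le p}w_i(1-\gamma_i)^j.\label{Psibound}
\end{align}
\end{lem}

\begin{proof}
For each $N\le n$, let $V_N$ be a minimizer of $\Psi_N$ of largest rank, and put $d_N=N-\rk V_N$. Minimizers exist because only finitely many sublattices have determinant below a given bound. They are primitive, that is, they contain every point of $\cZ_N$ in their span. By Hadamard's inequality for a $p\times p$ Gram matrix,
\begin{equation}\label{full}
\Psi_N(V_N)\le\det\nolimits_q\cZ_N\le\prod_{i\le p}(1+Nw_i^2)^{1/2}\le e^{3\sigma}.
\end{equation}
Hence $d_N\le3\sigma/\log64\le\sigma$.

\medskip\noindent\emph{Step 1: $V_N+zV_N\subseteq V_{N+1}$ for $N<n$.}
Let $f:\cZ_N\to\cZ_{N+1}$ be either the inclusion or multiplication by $z$. Since $\gamma_i<1$, we have $q(fP)\le q(P)$ for all real $P$. Write $U=V_N$, $U'=V_{N+1}$, and $U_0=\{P\in U:fP\in U'\}$. The map $f$ induces an isomorphism of torsion-free groups
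$$U/U_0\longrightarrow(U'+fU)/U',$$
which does not increase the quotient norms on their real spans. So it does not increase the determinant, and
$$\frac{\Psi_{N+1}(U'+fU)}{\Psi_{N+1}(U')}\le\frac{\Psi_N(U)}{\Psi_N(U_0)}\le1.$$
Thus $U'+fU$ is also a minimizer. As $U'$ is primitive and has largest rank, $fU\subseteq U'$.

\medskip\noindent\emph{Step 2: a single generator.}
For $N\ge n/2$ we have $V_N\ne0$, so $V_N+zV_N$ has larger rank than $V_N$. By Step 1, $d_{N+1}\le d_N$. Since $0\le d_N\le\sigma$, there is $N\in[n/2,n)$ with $d_{N+1}=d_N$. Fix this $N$, and write $V=V_N$, $d=d_N$ and $r=N-d\ge n/4$.

Let $W$ be the rational span of $V$. Then $\dim W=r$ and $\dim(W+zW)=r+1$. The nonzero elements of an $r$-dimensional space of polynomials have exactly $r$ distinct degrees. If $S$ is the set of degrees for $W$, it follows that $|S\cup(S+1)|\le r+1$. So $S=\{b,\ldots,b+r-1\}$ for some $b\le d$, and $W$ consists of exactly those elements of $W+zW$ that have degree less than $b+r$. Choose $F\in W$ of degree $b$ with coprime integer coefficients. By induction, $z^aF\in W$ for $0\le a<r$. Gauss's lemma now gives $V=F\cdot\cZ_r$.

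\medskip\noindent\emph{Step 3: the form of the generator.}
Gram--Schmidt orthogonalization gives
$$\det\nolimits_0V=\prod_{a=0}^{r-1}\min\{|FR|:R\text{ real and monic of degree }a\}.$$
Each factor is at least $M(F)$. By \eqref{full}, $\log M(F)\le3\sigma/r\le12/(A_1\log^3\sigma)$. For large $A_1$, Theorem \ref{dob} shows that, after a change of sign, $F$ is a product of a power of $z$ and cyclotomic polynomials. Applying \eqref{monic} to each factor with $m=d+a+1$ gives
\begin{equation}\label{detzero}
\det\nolimits_0V\ge\exp\Big(\frac{j^2}4\sum_{m=d+1}^{N}\frac1m\Big)\ge\Big(\frac N{d+1}\Big)^{j^2/4}.
\end{equation}

If $|\zeta|=1$ and $\gamma\in[1/4,1)$, then $|\gamma-\zeta|^2=(1-\gamma)^2+\gamma|1-\zeta|^2\ge|1-\zeta|^2/4$. A cyclotomic polynomial $\Phi\ne z-1$ has $|\Phi(1)|\ge1$, so $|\Phi(\gamma)|\ge2^{-\deg\Phi}$. Hence $|F(\gamma)|\ge4^{-d}(1-\gamma)^j$. Since $|F|\le2^d$, this proves \eqref{Fvalue}.

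Finally, let $B$ be the map $P\mapsto(w_iP(\gamma_i))_{i\le p}$ on the real span of $V$, equipped with $|\cdot|$. Then
$$\det\nolimits_qV/\det\nolimits_0V=\det(I+BB^*)^{1/2}\ge\det(BB^*)^{1/2}.$$
The last quantity is the largest factor by which $B$ multiplies $p$-dimensional volume. Testing on $F$ if $p=1$, and on the pair $F,zF$ if $p=2$, shows that it is at least $\Gamma\prod_i(w_i|F(\gamma_i)|/|F|)$. Together with \eqref{Fvalue} and \eqref{detzero}, this gives \eqref{Psibound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anti}]
Write $\theta_t=\sum_i\xi_i\delta_i^t$. Split the product in \eqref{integral} according to the residue of $t$ modulo $k$. By the inequality of arithmetic and geometric means, it suffices to prove the same bound for
$$I_a=\int_{\RR^p}e^{-\pi s^2|\xi|^2}\prod_{t<n}|\cos\pi\theta_{a+kt}|^k\,d\xi\qquad(0\le a<k).$$
Put $\gamma_i=\delta_i^k\ge1/4$ and $w_i=\sqrt k\,\delta_i^a/s$. As $k\ge16$, we have $w_i\in[1/s,\sqrt k/s]$ and $\Gamma\ge\Delta$. Take $N$, $d$, $j$ and $V$ from Lemma \ref{structure}, and discard the factors with $t\ge N$. By Poisson summation,
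$$|\cos\pi\theta|^k\le e^{-\pi k\|\theta\|^2}\le\sum_{m\in\ZZ}e^{-\pi k(\theta-m)^2}=k^{-1/2}\sum_{m\in\ZZ}e^{-\pi m^2/k}e^{2\pi\mathrm im\theta}.$$
Multiplying over $t<N$ and integrating term by term gives
$$I_a\le s^{-p}k^{-N/2}\sum_{P\in\cZ_N}e^{-\pi q(P)/k}.$$
For large $A_2$ we have $\sqrt k\ge64\tau$. Lemma \ref{gauss}, applied to $\cZ_N$ with the form $q/k$, then gives $I_a\le\frac32s^{-p}/\Psi_N(V)$. Since $N/(d+1)\ge e^4$ and $1-\gamma_i\ge e^{-\ell}$, inequality \eqref{Psibound} gives
$$\Psi_N(V)\ge\Delta s^{-p}e^{j^2-2j\ell}\ge\Delta s^{-p}e^{-\ell^2}.$$
This proves \eqref{integral}.

The indicator of a cube with side $s$ and center $v$ is at most $e^{\pi p/4}e^{-\pi|y-v|^2/s^2}$. The product in \eqref{integral} is the modulus of the Fourier transform of the law of $(X(\delta_i))_i$. By Fourier inversion, the probability of the cube is at most $e^{\pi p/4}s^p$ times the integral in \eqref{integral}. Finally, $\frac32e^{\pi/2}<8$.
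\end{proof}

\section{Learning Exponential Discounting}

\subsection{Finding informative queries}

We first show how to separate two agents, and then how to split many.

\begin{lem}\label{cross}
Let $Y$ be a random vector with finitely many values in $[0,R]^2$, where $R\ge s$. Suppose that every square of side $s$ has probability less than $s/(6R)$. Then $Y$ has values $y,y'$ with $y_1-y_1'<-s$ and $y_2-y_2'>s$.
\end{lem}

\begin{proof}
The pair $(\lfloor Y_1/s\rfloor,\lfloor Y_2/s\rfloor)$ takes more than $6R/s$ values, and the sum of its entries takes at most $3R/s$. So three distinct pairs have the same sum. Two of them differ by at least $2$ in each entry, in opposite directions.
\end{proof}

\begin{prop}\label{separate}
Let $\ell>0$, $0<\Delta<1$ and $\sigma\ge\sigma_0+4\log(1/\Delta)+4\ell^2$. Let $g,g'\in[1-1/k_\sigma,\,1-e^{-\ell}]$ satisfy $g'-g\ge\Delta$. Then $(X(g),X(g'))$ lies in any given square of side $s$ with probability at most $s^{3/2}$, and some $P\in\cF_{T_\sigma}$ has $P(g)<-s$ and $P(g')>s$.
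\end{prop}

\begin{proof}
Theorem \ref{anti} bounds the probability by $8s^{7/4}\le s^{3/2}$. Apply Lemma \ref{cross} with $R=T_\sigma$, and let $P$ be the difference of the two outcomes of $X$.
\end{proof}

The next lemma uses nothing about discounting.

\begin{lem}[Splitting criterion]\label{split}
There are absolute constants $\kappa,s_0>0$ with the following property. Let $s\le s_0$, $T\le s^{-1/20}$ and $M\ge8$, and let $U_1,\ldots,U_M:\{0,1\}^T\to[0,T]$. Suppose that for uniform $x$ and all $i\ne i'$, the vector $(U_i(x),U_{i'}(x))$ lies in any given square of side $s$ with probability at most $s^{3/2}$. Then there are $x,y$ such that the fraction of indices $i$ with $U_i(x)\ge U_i(y)$ lies in $[\kappa,1-\kappa]$.
\end{lem}

\begin{proof}
Let $D=\lceil\frac54\log_2(1/s)\rceil$. The hypothesis implies $2^{-T}\le s^{3/2}$, so $D\le T$. Choose the absolute constant $\kappa<1/8$ so small that the number $K$ of subsets of $\{1,\ldots,D\}$ of size at most $4\kappa D$ is at most $s^{-1/20}$.

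Suppose that the conclusion fails. Fix a list of $\{0,1\}^T$, and refine each $U_i$ to a strict order $\succ_i$ by breaking ties in favor of the earlier element. On each pair of distinct elements, more than a fraction $1-\kappa$ of these orders agree. Let $\succ$ be the majority relation. It has no cycle of length three because $3\kappa<1$, so it is a linear order.

Halve $\{0,1\}^T$ repeatedly along $\succ$ to obtain a binary tree with $2^D$ leaves of equal size. The \emph{pivot} of an internal node is the top element $y$ of its lower half. Thus an element $x$ of the node lies in the upper half exactly when $x\succ y$. Let $E_i(x)\subseteq\{1,\ldots,D\}$ be the set of steps on the path of $x$ at which $\succ_i$ and $\succ$ disagree about whether $x$ is above the pivot. For every $x$, the average of $|E_i(x)|$ over $i$ is at most $\kappa D$.

For a leaf $v$ and a set $E$, let $J(i,E,v)$ be the convex hull of $\{U_i(x):x\in v,\ E_i(x)=E\}$. For fixed $i$ and $E$, these intervals have disjoint interiors. Indeed, let $y$ be the pivot at which two leaves separate. Whether or not that step belongs to $E$, all the relevant elements of one leaf satisfy $x\succ_iy$, and none of the other do. So $U_i(y)$ lies between the two intervals. It follows that at most $T/s$ of the intervals are longer than $s$.

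Call $(i,x)$ \emph{typical} if $|E_i(x)|\le4\kappa D$ and $J(i,E_i(x),v)$ has length at most $s$, where $v$ is the leaf of $x$. For uniform $i$ and $x$, this has probability at least
$$\tfrac34-K(T/s)2^{-D}\ge\tfrac34-s^{3/20}\ge\tfrac12.$$
By Cauchy--Schwarz, for independent uniform $i,i',x$, both $(i,x)$ and $(i',x)$ are typical with probability at least $1/4$. As $M\ge8$, there are fixed $i\ne i'$ for which this has probability at least $1/8$. But on this event, $(U_i(x),U_{i'}(x))$ lies in one of at most $2^DK^2$ squares of side $s$. Their total probability is at most $2^DK^2s^{3/2}\le2s^{3/20}<1/8$, a contradiction.
\end{proof}

We also record how a polynomial behaves near $1$. Let $P\in\cF_T$ be nonzero, with a zero of multiplicity $j\ge0$ at $1$. Then
\begin{equation}\label{taylor}
P(1-y)=\sum_{i\ge j}c_iy^i,\qquad c_j\in\ZZ\setminus\{0\},\qquad|c_i|\le T^{i+1}.
\end{equation}
For $0<y\le T^{-j-2}/4$, the terms after the first total at most $y^j/2$ in absolute value. Therefore
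\begin{equation}\label{nozero}
P\text{ has no zero in }[1-T^{-j-2}/4,\,1).
\end{equation}

\subsection{The algorithm}

We now prove Theorem \ref{upper}. It is enough to achieve accuracy $O(\varepsilon)$. We use repeatedly that if $T=T_\sigma$ and $g\le1-1/(2k_\sigma)$, then the error in Lemma \ref{greedy} is at most $2k_\sigma e^{-n_\sigma/2}\le e^{-\sigma}$. For $\eta>0$ put $L=\log(1/\varepsilon)$, $\ell=\log(1/\eta)$, and
$$\sigma_1=\sigma_0+4L+4\ell^2,\qquad\sigma_2=9\sigma_1,\qquad h=e^{-2\sigma_1},\qquad\theta=1-\frac1{2k_{\sigma_2}}.$$

\begin{proof}[Proof of Theorem \ref{upper}(a)]
The analyst learns $\delta$ in three steps, with horizon $T_{\sigma_2}$.

\medskip\noindent\emph{Step 1: impatient agents.}
For $g\in[1/2,\theta]$, let $G$ be the greedy expansion of $1$ in powers of $g$, with $T=T_{\sigma_2}$. Since $G'\ge1$ on $[0,1]$, the answer $G(\delta)\ge1$ implies $\delta\ge g$, and the other answer implies $\delta<g+e^{-\sigma_2}$. Ask this query with $g=\theta$. If the answer is no, finish by bisection on $[1/2,\theta]$ with $O(L)$ queries. Otherwise $\delta\ge\theta$.

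\medskip\noindent\emph{Step 2: a short list.}
Consider the \emph{cells} $[g,g+h)$ with $g\in(\theta+h\ZZ)\cap[\theta,1-\eta]$. They lie in $(0,1)$, and one of them contains $\delta$. After each query, discard every cell all of whose points are inconsistent with the answer.

Let $Z=O(\sqrt{T_{\sigma_2}})$ be the bound of Theorem \ref{bek}, and suppose that $M\ge2Z/\kappa$ cells remain. Since $\sigma_2\ge\sigma_0+4\log(1/h)+4\ell^2$, Proposition \ref{separate} applies with $\sigma=\sigma_2$ to any two of their left endpoints. Lemma \ref{split}, applied to the functions $x\mapsto\sum_tx_tg^t$, gives a query for which either answer is inconsistent with at least $\kappa M$ left endpoints. At most $Z$ cells contain a zero of the query polynomial, so at least $\kappa M/2$ cells are discarded. After $O(\log(1/h))=O(\sigma_1)$ queries, fewer than $2Z/\kappa=O(\sigma_1)$ cells remain.

\medskip\noindent\emph{Step 3: a tournament.}
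Suppose that two remaining left endpoints satisfy $g'-g\ge\varepsilon$. Proposition \ref{separate} with $\sigma=\sigma_1$ gives $P\in\cF_{T_{\sigma_1}}$ with $P(g)<-e^{-\sigma_1}$ and $P(g')>e^{-\sigma_1}$. On a cell, $P$ varies by at most $hT_{\sigma_1}^2<e^{-\sigma_1}$. So the query $P$ discards one of the two cells. After $O(\sigma_1)$ such queries, every remaining left endpoint is within $\varepsilon+h$ of $\delta$.

\medskip\noindent\emph{Learning the utility.}
Run the procedure above with a smaller accuracy parameter to find $g\in[1/2,1-\eta]$ with $|g-\delta|\le h$. This changes the bounds on the horizon and the number of queries by constant factors. Write $s=e^{-\sigma_1}$ and $T=T_{\sigma_1}$. We claim that for each $v\in[0,1-\varepsilon]$ there are $P,Q\in\cF_{2T}$ with disjoint supports such that
\begin{equation}\label{threshold}
P(g)+vQ(g)<-s\qquad\text{and}\qquad P(g)+(v+\varepsilon)Q(g)>s.
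\end{equation}
If $g\le1-1/(2k_{\sigma_1})$, take $Q=1$ and let $-P$ be the greedy expansion of $v+\varepsilon/2$.

Otherwise $g^2\in[1-1/k_{\sigma_1},1-\eta]$. Let $\widetilde X$ be an independent copy of $X$, and put $Y_v=X(g^2)+vg\widetilde X(g^2)$. If $(Y_v,Y_{v+\varepsilon})$ lies in a given square of side $s$, then $\widetilde X(g^2)$ lies in a given interval of length $4s/\varepsilon$. For fixed $\widetilde X$, also $X(g^2)$ lies in a given interval of length $s$. By Theorem \ref{anti} with $p=1$, the probability of this is at most $(5/\varepsilon)(8e^{\ell^2}s)^2\le s^{3/2}$. Lemma \ref{cross} with $R=2T$ gives \eqref{threshold}, with $P$ supported on even dates and $Q$ on odd dates.

Since $(2T)^2h<s$, the two expressions in \eqref{threshold} keep their signs when $g$ is replaced by $\delta$. So $P(\delta)+u(c)Q(\delta)\ge0$ implies $u(c)>v$, and the other answer implies $u(c)<v+\varepsilon$. Bisection finds $u(c)$ to accuracy $O(\varepsilon)$ with $O(L)$ queries.
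\end{proof}

For part (b) we must also handle agents so patient that Theorem \ref{anti} says nothing about them. The idea is that such an agent does not change her answer when all dates are doubled, while for a suitable query a less patient agent does.

\begin{proof}[Proof of Theorem \ref{upper}(b)]
Put $\eta=\exp(-AL\log L)$, where $A$ is a large absolute constant, and run Steps 1--3. Their bounds on the number of queries hold whatever the answers are. If Step 1 does not finish the task, then $\delta$ lies in a remaining cell or in $(1-\eta,1)$.

Let $g\le1-\varepsilon$ be a remaining left endpoint, and put $y=1-g$. We construct a query that excludes either the cell of $g$ or the interval $(1-\eta,1)$. Let
$$\sigma'=\sigma_0+4\log(2/y)+4\log^2(1/y)\le\sigma_1,\qquad T'=T_{\sigma'}\le L^{O(1)}.$$
We have $g-g^2\ge y/2$ and $g^2\ge1-1/k_{\sigma'}$. So Proposition \ref{separate} gives $P\in\cF_{T'}$ with $P(g^2)<-e^{-\sigma'}$ and $P(g)>e^{-\sigma'}$.

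Let $j$ be the multiplicity of $1$ as a zero of $P$. Note that $T'=O(\log^3(1/y))$. If $T'y\le\sqrt y\le1/2$, then \eqref{taylor} gives $e^{-\sigma'}\le2T'y^{j/2}$, so $j=O(\log(1/y))=O(L)$. Otherwise $y$ is bounded below by an absolute constant, and $j<T'=O(1)$. By \eqref{nozero}, if $A$ is large enough then $P$ has no zero in $[1-2\eta,1)$.

Thus $P(z)$ and $P(z^2)$ have the same constant sign on $(1-\eta,1)$. On the cell of $g$ they have opposite constant signs, because each varies there by at most $hT_{\sigma_1}^2<e^{-\sigma'}$. One of the two is the required query, and it fits in the horizon since $2T'\le T_{\sigma_2}$.

Ask this query for each such $g$, using $O(\sigma_1)$ queries in all. If $(1-\eta,1)$ is excluded, output any remaining left endpoint. Otherwise every remaining candidate exceeds $1-\varepsilon$, and we output $1-\varepsilon$.
\end{proof}

\subsection{Lower bounds}

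\begin{proof}[Proof of Theorem \ref{lower}]
Let $T=H(\varepsilon,\eta)$. By Lemma \ref{two}, every gap in $[1/2,1-\eta]$ has length at most $2\varepsilon$. The nonzero elements of $\cF_T$ have at most $T3^T$ zeros in total. So $[2/3,3/4]$ contains a gap of length at least $1/(12(T3^T+1))$, and $T=\Omega(\log(1/\varepsilon))$.

By Theorem \ref{bek} and \eqref{nozero}, the interval $[1-T^{-C\sqrt T},1)$ is a gap for some absolute $C$ and all $T\ge2$. It cannot contain both $1-\eta-\varepsilon$ and $1-\eta-4\varepsilon$. Hence $4(\varepsilon+\eta)>T^{-C\sqrt T}$, which gives $T=\Omega(\ell^2/\log^2(2\ell))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gaps}]
Part (a) follows from Theorem \ref{upper}(a) and Lemma \ref{two}. It implies the upper bound in (b), after decreasing $c$. The lower bound in (b) is the gap next to $1$ found in the preceding proof.
\end{proof}

\subsection{A remark on the logarithmic factors}

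Of the five logarithms in Theorem \ref{upper}, two come from Theorem \ref{rm} and three from Theorem \ref{dob}. Removing all of them would settle a well-known case of Lehmer's problem. A \emph{Salem number} is an algebraic integer $\lambda>1$ of degree at least four whose other conjugates are $1/\lambda$ and numbers of modulus $1$. It is not known whether Salem numbers are bounded away from $1$.

\begin{prop}
Suppose that $H(\varepsilon,\eta)\le K\log(1/\varepsilon)+f(\eta)$ for all $\varepsilon,\eta>0$, where $K$ is a constant and $f$ is any function. Then every Salem number $\lambda<2$ satisfies $\lambda\ge e^{1/K}$.
\end{prop}

\begin{proof}
We use a norm estimate, as in \cite{BP}. Let $\delta=1/\lambda$, and let implied constants depend on $\lambda$. By Jensen's formula, a nonzero $P\in\cF_T$ vanishes at $\delta$ to some order $j=O(1)$. The number $P^{(j)}(\delta)/j!$ is a nonzero algebraic integer. Its image under one embedding of $\mathbb Q(\lambda)$ has modulus at most $T^{j+1}\lambda^T$, and its other images have modulus at most $T^{j+1}$. So its own modulus is at least $\lambda^{-T}T^{-O(1)}$. The $i$th Taylor coefficient of $P$ at $\delta$ has modulus at most $T^{i+1}$. It follows that $(\delta,\delta+3\varepsilon)$ is a gap for some $\varepsilon=\lambda^{-T}T^{-O(1)}$. With $\eta=(1-\delta)/2$ and $T$ large, Lemma \ref{two} gives
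$$T<H(\varepsilon,\eta)\le KT\log\lambda+O(K\log T)+f(\eta).$$
Let $T\to\infty$.
\end{proof}

\section{Learning Present Bias}

To learn $\beta$, the analyst needs a comparison of future payments whose value is close to a prescribed number. This requires density of values, which is more than anti-concentration. We return to the notation of Section 4.

\begin{lem}\label{dense}
Let $\sigma\ge\sigma_0$ and $\delta=1-y$, where $\sigma^{-2}\le y\le1/k$. For every $v\in[-y,y]$ there is $P\in\cF_{T_\sigma}$ with $|P(\delta)-v|\le e^{-\sigma/2}$.
\end{lem}

\begin{proof}
Put $\gamma=\delta^k$, $\bar y=1-\gamma\ge ky/2$ and $c=2^{-68}$. We first prove that
\begin{equation}\label{minor}
\sum_{t<n}\|\xi\gamma^t\|^2\ge c^2\qquad\text{whenever}\qquad\frac1{24y}\le\xi\le\frac{e^\sigma}{200}.
\end{equation}
Suppose not, and write $\xi\gamma^t=a_t+\nu_t$ with $a_t\in\ZZ$ and $\sum_{t<n}\nu_t^2<c^2$.

\medskip\noindent\emph{The frequency is at most polynomial in $\sigma$.}
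Apply Lemma \ref{structure} with $p=1$, $\gamma_1=\gamma$ and $w_1=e^\sigma$. The linear form $\alpha(\sum p_tz^t)=\sum a_tp_t$ is integer-valued on $\cZ_N$, and for real $P$ it satisfies
$$|\alpha(P)|\le\xi|P(\gamma)|+c|P|\le\sqrt{q(P)}/100.$$
If $\alpha$ did not vanish on $V$, then $V_0=V\cap\ker\alpha$ would have rank one less than $V$, and $\det_qV\ge100\det_qV_0$. This would give $\Psi_N(V_0)<\Psi_N(V)$. Hence $\alpha(F)=0$. So $\xi|F(\gamma)|\le|F|$, and \eqref{Fvalue} gives $\xi\le8^d\sigma^{2j}$.

Comparing \eqref{Psibound} with \eqref{full} gives
$$8^d\Big(\frac N{d+1}\Big)^{j^2/4}\le2\sqrt n\,\sigma^{2j}\le\sigma^{2j+1}.$$
Since $N/(d+1)\ge e^4$, this implies $j\le3\log\sigma$, and so $d=O(\log^2\sigma)$. Then $N/(d+1)\ge\sqrt\sigma$, and the same inequality gives $j^2/8\le2j+1$. Therefore $j\le16$, $8^d\le\sigma^{33}$ and $\xi\le\sigma^{65}$.

\medskip\noindent\emph{Polynomial frequencies are impossible.}
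Note that $\xi\ge k/24\ge1$. If $\bar y\ge1/\sigma$, then $\xi\gamma^{n-1}\le1/2$. The first term $\xi\gamma^t$ that is at most $1/2$ exceeds $1/8$, which contradicts $|\nu_t|<c$.

So $\bar y<1/\sigma$, and $\xi\bar y^{66}\le1/2$. Put $m=\lfloor\sigma\rfloor$. Then $66m<n$, $1-\gamma^m\ge m\bar y/2$ and $m^2\bar y\ge k/8\ge8$. Suppose that $\xi\bar y^i\le1/2$ for some $1\le i\le66$. The $i$th differences of $(a_t)_{t<n}$ are integers of modulus at most $1/2+2^ic<1$, so they vanish. Hence $a_t$ is a polynomial in $t$ of degree less than $i$, and its $i$th difference with step $m$ also vanishes. This gives
$$\xi(m\bar y/2)^i\le\xi(1-\gamma^m)^i\le2^ic\le1.$$
If $i\ge2$, it follows that $\xi\bar y^{i-1}\le4/(m^2\bar y)\le1/2$. We may therefore descend to $i=1$, where we obtain $\xi\le2/(m\bar y)<1/(24y)$. This contradiction proves \eqref{minor}.

\medskip\noindent\emph{Fourier inversion.}
Write $T=T_\sigma$ and $f(\xi)=\prod_{t<T}|\cos\pi\xi\delta^t|$. Applying \eqref{minor} to $|\xi|\delta^a$ for each $0\le a<k$ shows that $f(\xi)\le e^{-\pi c^2k}$ when $1/(6y)\le|\xi|\le e^\sigma/200$. Let $Y=X(\delta)-\widetilde X(\delta)$, where $\widetilde X$ is an independent copy of $X$, and let $b=e^{-2\sigma/3}$. Then
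$$\EE\,b^{-1}e^{-\pi(Y-v)^2/b^2}=\int_\RR e^{-\pi b^2\xi^2}f(\xi)^2\cos(2\pi\xi v)\,d\xi.$$
The integrand is nonnegative for $|\xi|\le1/(6y)$, and at least $1/8$ for $|\xi|\le1/T$. By \eqref{integral} with $\ell=2\log\sigma$, the range $1/(6y)\le|\xi|\le e^\sigma/200$ contributes at most $\frac32\exp(4\log^2\sigma-\pi c^2k)$ in absolute value. The remaining Gaussian tail contributes at most $e^{-\sigma}$. For large $A_2$ and $\sigma_0$, the integral is therefore at least $1/(8T)$. If $|Y-v|>e^{-\sigma/2}$ for every outcome, the left side would be at most $\exp(2\sigma/3-\pi e^{\sigma/3})$, which is smaller.
\end{proof}

\begin{proof}[Proof of Theorem \ref{beta}]
\emph{Upper bound.} We may replace $\sigma$ by $\sigma_0+4\log(1/\varepsilon)+\eta^{-1/2}$. Write $T=T_\sigma$. On plans that agree in period $0$, the agent behaves as an exponential discounter. So Theorem \ref{upper}(a) yields $g\in[2/3,1-\eta]$ with $|g-\delta|\le\varepsilon/(2(2T+1)^2)$, within the stated bounds on the horizon and the number of queries.

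We claim that for each $v\in[1,2]$ there is $R\in\cF_{2T+1}$ with $R(0)=0$ and $|R(g)-v|\le e^{-\sigma/2}$. If $g\le1-1/(2k)$, this follows from Lemma \ref{greedy}, since $g/(1-g)\ge2$. Otherwise $y=1-g^2$ lies in $[\sigma^{-2},1/k]$. Let $m=\lfloor T/2\rfloor$, and for an $m$-element set $S\subseteq\{0,\ldots,2m-1\}$ put
$$R_S(z)=\sum_{t<m}z^t-\sum_{t\in S}z^t\in\cF_T.$$
Move $S$ from $\{0,\ldots,m-1\}$ to $\{m,\ldots,2m-1\}$, advancing one element by one place at a time. Then $R_S(g^2)$ increases, in steps of at most $y$, from $0$ to
$$(1-g^{2m})^2/y\ge\tfrac14\min(1/y,m^2y)\ge8.$$
So $|g^2R_S(g^2)-v|\le gy$ for some $S$. Lemma \ref{dense}, applied at $g^2$, gives $P\in\cF_T$ such that $R(z)=z^2R_S(z^2)+zP(z^2)$ proves the claim.

We have $|R(\delta)-v|\le\varepsilon$, and ``is $\beta R(\delta)\ge1$?'' is a query. It compares $\beta$ with $1/v$ up to an error $O(\varepsilon)$. Bisection finds $\beta$ to accuracy $O(\varepsilon)$ with $O(\log(1/\varepsilon))$ further queries, which suffices after rescaling $\varepsilon$.

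\medskip\noindent\emph{Lower bound.} The counting argument in the proof of Theorem \ref{lower}, with $\beta=1$, shows that the horizon $T$ is $\Omega(\log(1/\varepsilon))$. Now let $\delta=1-\eta$, and suppose that $T^2\eta<1/2$. For $a\in\{-1,0,1\}^T$, the sum $\sum_{t\ge1}a_t\delta^t$ is at distance less than $1/4$ from an integer. So the sign of $a_0/\beta+\sum_{t\ge1}a_t\delta^t$ is constant as $1/\beta$ ranges over $[5/4,5/3]$. By Lemma \ref{two}, no analyst distinguishes $\beta=3/5$ from $\beta=4/5$ for every $u$. Hence $T\ge(2\eta)^{-1/2}$.
\end{proof}

\appendix

\section{Gaussian Sums over Lattices}

\begin{proof}[Proof of Lemma \ref{gauss}]
Poisson summation gives three standard facts. First, $\rho(\Lambda)=\rho(\Lambda^*)/\det\Lambda$. Second, $\rho(\Lambda)\le\lambda^{\rk\Lambda}\rho(\lambda\Lambda)$ for $\lambda\ge1$. Third, a Gaussian sum over a translate of a lattice is at most the sum over the lattice, so $\rho(\Lambda)\le\rho(W)\rho(\Lambda/W)$ for every primitive sublattice $W$.

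We show by induction on the rank that
\begin{equation}\label{dual}
\rho(\Lambda)\le\frac32\max_W\frac{\tau^{\rk W}}{\det W}.
\end{equation}
This is clear in rank $0$. Put $t_0=A_0\log(2n)$. Let $W_1$ minimize $(\det W)^{1/\rk W}$ over nonzero sublattices, and call the minimum $a$. Then $W_1$ is primitive. If $a\ge t_0$, Theorem \ref{rm} gives $\rho(\Lambda)\le3/2$, and we take $W=0$. Otherwise, Theorem \ref{rm} applied to $a^{-1}W_1$ gives
$$\rho(W_1)\le(t_0/a)^{\rk W_1}\rho\big((t_0/a)W_1\big)\le\tfrac32(t_0/a)^{\rk W_1}\le\frac{\tau^{\rk W_1}}{\det W_1}.$$
Apply the induction hypothesis to $\Lambda/W_1$, and take the preimage of the maximizing sublattice. Ranks add and determinants multiply, so \eqref{dual} follows.

Now apply \eqref{dual} to $\Lambda^*$. The maximum is attained at a primitive $W$. The sublattice $V=\Lambda\cap W^\perp$ has rank $N-\rk W$ and determinant $\det\Lambda\det W$. Dividing by $\det\Lambda$ proves the lemma.
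\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLR} S. Andersen, G. W. Harrison, M. I. Lau and E. E. Rutstr\"om. Eliciting risk and time preferences. \emph{Econometrica} 76, 2008.

\bibitem{A} D. Angluin. Queries and concept learning. \emph{Machine Learning} 2, 1988.

\bibitem{ABGHW} A. E. Attema, H. Bleichrodt, Y. Gao, Z. Huang and P. P. Wakker. Measuring discounting without measuring utility. \emph{American Economic Review} 106, 2016.

\bibitem{BE} P. Basu and F. Echenique. On the falsifiability and learnability of decision theories. \emph{Theoretical Economics} 15, 2020.

\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society} 79, 1999.

\bibitem{BP} P. Borwein and C. Pinner. Polynomials with $\{0,+1,-1\}$ coefficients and a root close to a given point. \emph{Canadian Journal of Mathematics} 49, 1997.

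\bibitem{BW} A. B\"ottcher and H. Widom. Two elementary derivations of the pure Fisher--Hartwig determinant. \emph{Integral Equations and Operator Theory} 53, 2005. arXiv:math/0312198.

\bibitem{BV} E. Breuillard and P. P. Varj\'u. Irreducibility of random polynomials of large degree. \emph{Acta Mathematica} 223, 2019.

\bibitem{CEL} C. P. Chambers, F. Echenique and N. S. Lambert. Recovering preferences from finite data. \emph{Econometrica} 89, 2021.

\bibitem{CP} Z. Chase and S. Prasad. Learning time dependent choice. \emph{Innovations in Theoretical Computer Science}, 2019. arXiv:1809.03154.

\bibitem{D} E. Dobrowolski. On a question of Lehmer and the number of irreducible factors of a polynomial. \emph{Acta Arithmetica} 34, 1979.

\bibitem{G} D. R. Grayson. Reduction theory using semistability. \emph{Commentarii Mathematici Helvetici} 59, 1984.

\bibitem{JN} M. Jacob and F. Nazarov. The Newman algorithm for constructing polynomials with restricted coefficients and many real roots. arXiv:2404.07971, 2024.

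\bibitem{K} S. V. Konyagin. Estimates for Gaussian sums and Waring's problem modulo a prime. \emph{Trudy Matematicheskogo Instituta imeni V. A. Steklova} 198, 1992.

\bibitem{MOS} J. L. Montiel Olea and T. Strzalecki. Axiomatization and measurement of quasi-hyperbolic discounting. \emph{Quarterly Journal of Economics} 129, 2014.

\bibitem{RS} O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Annals of Mathematics} 199, 2024.

\bibitem{RMKWS} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. \emph{Journal of Computer and System Sciences} 20, 1980.

\end{thebibliography}

\end{document}
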